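# Memory Determines the Information Metric of On-Line Learning with a Hölder Nuisance Function

Claude

*Autonomous unpublished manuscript*

## Abstract

In a regular parametric model, natural gradient on-line learning is asymptotically as accurate as the best batch estimator. We determine what replaces this law when the output follows a smooth identifiable family whose nuisance parameter is an unknown $s$-Hölder function of a $d$-dimensional input. The learner reads $T$ independent examples once and keeps $T^\gamma$ bits, $0<\gamma<1$. Its local asymptotic minimax covariance is proved to be at least $G_k^{-1}/T$. Here $G_k$ is the Fisher metric left after the nuisance derivatives up to order $k$ are projected out of the score, and $k$ is an explicit function of $s/d$ and $\gamma$. When $G_k$ is nonsingular and a constant rank condition holds, a bias-corrected natural gradient rule that knows $s$ and $T$ attains the bound, except possibly at the values of $\gamma$ where $k$ jumps. For $s\ge d/2$ we have $k=1$, and nothing is lost. For $s<d/2$ the order $k$ grows like $\log(1/\gamma)$. In analytic families, the limit for $T^{o(1)}$ bits is then the estimating function bound of Amari and Kawanabe, which can exceed the semiparametric efficiency bound by any factor.

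## 1 Introduction

An on-line learner sees each example once. Amari (1998) showed that this costs nothing asymptotically in a regular parametric model: the natural gradient rule, when it converges, attains the Cramér–Rao bound. He also remarked that the argument stops at semiparametric models, which contain an unknown function besides the parameter.

Two information bounds are available for such models. The efficiency bound (Bickel et al., 1993) makes the score orthogonal to infinitesimal changes of the unknown function. The bound of Amari and Kawanabe (1997; see also Amari and Kumon, 1988) makes it orthogonal to all changes. The second is the best variance among estimating functions. It is in general larger than the first, and it does not limit arbitrary estimators.

Which of the two governs on-line learning? We answer this for smooth identifiable models $p(y|w,r(x))$, where $w$ is to be learned and $r$ is an unknown $s$-Hölder function on $[0,1]^d$. There is a decreasing sequence of metrics $G_1\ge G_2\ge\cdots$. The first gives the efficiency bound, and for analytic models the limit $G_\infty$ gives the estimating function bound. Put $\beta=2s/d$ and

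$$D(\beta,\gamma)=\frac1\beta-\gamma+\sum_{i=1}^\infty\left(1-\frac{(1+\beta)\gamma}{(1-\beta)^i}\right)_+,\qquad k(\beta,\gamma)=\max\{1,\lceil D\rceil\},\tag{1.1}$$

where the sum is omitted if $\beta\ge1$.

We prove that no one-pass learner with $T^\gamma$ bits, $0<\gamma<1$, improves on the covariance $G_k^{-1}/T$ in the local asymptotic minimax sense. Its computation is unrestricted. We also attain this covariance by a natural gradient rule in the metric $G_k$, applied to a bias-corrected score. The rule knows $s$ and $T$. It requires a constant rank condition, a nonsingular $G_k$, and that $D$ not be a positive integer.

For example, let $s=d/3$. Batch estimation then attains $G_1^{-1}$, and so does on-line learning with $\gamma>1/2$. The optimal covariance becomes $G_2^{-1}$ below $\gamma=1/2$, $G_3^{-1}$ below $1/12$, $G_4^{-1}$ below $1/42$, and so on. With $T^{o(1)}$ bits it is $G_\infty^{-1}$. Thus a bound derived for one class of estimators is the exact limit for all learners of small memory.

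The projected scores that define $G_k$ go back to Bhattacharyya (1946), Small and McLeish (1989) and Waterman and Lindsay (1996). Mackey et al. (2018) and Bonhomme et al. (2024) used higher-order orthogonality to tolerate inaccurate nuisance estimates. Escanciano and Terschuur (2026) minimized the variance within a class of second-order orthogonal moments. Bickel and Ritov (1988), Kerkyacharian and Picard (1996) and Robins et al. (2008, 2009) studied batch estimation with rough functions. We borrow from this line of work the multiscale correction of bias and priors made of random bumps. None of these papers limits memory.

Quan and Lin (2022) studied memory in one-pass nonparametric regression and raised the question of its relation to efficiency. Diakonikolas et al. (2019) bounded memory in distribution testing, and Hadar et al. (2019) bounded communication in the estimation of a correlation. These two papers are the nearest relatives of the inequality in section 5. The new mechanism here is a cascade over many spatial scales, which hides higher and higher nuisance derivatives as the memory shrinks. It produces the sum in (1.1).

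Section 2 defines the metrics. Section 3 defines the learners and gives examples. The optimal rule is constructed in section 4. Section 5 proves an inequality for bounded memory, from which section 6 derives the lower bound. Section 7 treats small memory.

## 2 Information Metrics of Higher Order

Let the examples $(x_t,y_t)$ be independent with density

$$q(x)\,p(y|w,r(x)),\qquad x\in[0,1]^d.\tag{2.1}$$

The input density $q$ is unknown and is bounded above and away from zero. The density $p$ is taken with respect to a probability measure $Q$. The vectors $w$ and $u=r(x)$ have fixed finite dimensions, and $\theta=(w,u)$ ranges over a product $\Omega$ of two open convex sets. The Hölder norm $\|r\|_s$ bounds the derivatives of order less than $s$, and the Hölder constants of exponent $s+1-\lceil s\rceil$ of the highest of them.

An *envelope* is a function of $y$ having all moments under $Q$. We use the following conditions.

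**(A1)** The density $p(y|\theta)$ is positive and $C^\infty$ in $\theta$. Each of $p$, $1/p$ and the derivatives of $p$ is bounded, uniformly in $\theta$, by an envelope.

**(A2)** The map $\theta\mapsto p(\cdot|\theta)$ is one-to-one, and its Fisher information matrix is nonsingular.

For a word $\alpha=(\alpha_1,\dots,\alpha_j)$ of coordinates of $u$, write $|\alpha|=j$ and let $\partial_\alpha$ be the corresponding derivative. Put

$$\mathcal T_k(\theta)=\operatorname{span}\{\partial_\alpha p/p:\ 1\le|\alpha|\le k\}\subset L^2(p(\cdot|\theta)),$$

and let $\mathcal T_\infty$ be the closure of their union.

**(A3)** For each finite $k$, the dimension of $\mathcal T_k(\theta)$ does not depend on $\theta$.

Let $\psi_k(y;\theta)$ be the score $\nabla_w\log p$ minus its orthogonal projection on $\mathcal T_k(\theta)$. The metric of order $k$ is

$$G_k=\int g_k(w,r(x))\,q(x)\,dx,\qquad g_k(\theta)=E_\theta[\psi_k\psi_k^\top].\tag{2.2}$$

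It decreases to $G_\infty$, and $G_1^{-1}$ is the efficiency bound of the model (Severini and Wong, 1992). For a singular $G$, we read $a^\top G^{-1}a$ as $\sup_v (a^\top v)^2/v^\top Gv$, with $0/0=0$. This may be infinite.

The following properties are known from the papers cited above.

**Theorem 1.** Under (A1) and (A3), for finite $k$, the function $\psi_k$ is smooth in $\theta$. On compact sets, its derivatives have envelopes and

$$E_{w,u}[\psi_k(y;w,u')]=O(|u-u'|^{k+1}),\tag{2.3}$$

$$E_{w,u}[\psi_k(y;w',u)]=g_k(w,u)(w-w')+O(|w-w'|^2).\tag{2.4}$$

Call the family *analytic* if $u'\mapsto p(\cdot|w,u')/p(\cdot|w,u)$ is real analytic as a map into $L^2(p(\cdot|w,u))$. In that case $\psi_\infty(\cdot;w,u)$ is the projection of the score on the functions whose mean under $(w,u')$ is zero for every $u'$.

**Proof.** The coefficients of the projection involve the pseudo-inverse of a smooth Gram matrix of constant rank, so they are smooth. To get (2.3), expand $p(y|w,u)$ about $u'$. The terms of order at most $k$ vanish by orthogonality. Expansion in $w$ gives (2.4).

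In the analytic case, a centered function is orthogonal to $\mathcal T_\infty$ exactly when its mean under $(w,u')$ has a vanishing Taylor series at $u'=u$. This holds exactly when that mean vanishes identically. ∎

Thus, in an analytic family, $\psi_\infty$ is the optimal estimating function of Amari and Kawanabe, and $G_\infty^{-1}$ is their bound.

## 3 Learning with Limited Memory

A learner with $S$ bits has states

$$M_t=m_t(M_{t-1},x_t,y_t)\in\{0,1\}^S,\qquad t=1,\dots,T,\tag{3.1}$$

and its estimator $\hat w$ is a function of $M_T$. The maps are arbitrary measurable maps. They may depend on $t$, on $T$ and on a random seed independent of the examples.

The following consideration motivates (1.1). Divide the cube into $T^\kappa$ cells. The variation of $r$ inside a cell has size $T^{-\beta\kappa/2}$, and the cell receives about $T^{1-\kappa}$ examples. An estimate of this variation, including its noise, therefore has size $T^{-\nu(\kappa)/2}$, where

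$$\nu(\kappa)=\min\{\beta\kappa,\ 1-\kappa\}.$$

A learner with $T^\gamma$ bits can watch only a fraction $T^{\gamma-\kappa}$ of the cells at a time. This inflates variances by $T^{\kappa-\gamma}$, which is harmless for a product of sufficiently many small factors.

Accordingly, we call a sequence $\kappa_1\le\dots\le\kappa_j$ in $[0,1]$ *hidden* if

$$\kappa_i\ \ge\ \gamma+\nu(\kappa_1)+\dots+\nu(\kappa_i),\qquad i=1,\dots,j.\tag{3.2}$$

For integers $R\ge0$, with only $R=0$ allowed when $\beta\ge1$, put

$$D_R=R+\frac{1+\gamma-(1+\beta)\gamma(1-\beta)^{-R}}{\beta}.\tag{3.3}$$

Then $D_0=1/\beta-\gamma$, and the increments $D_R-D_{R-1}=1-(1+\beta)\gamma(1-\beta)^{-R}$ decrease. Hence $D=\max_R D_R$.

**Theorem 2.** Every hidden sequence of length $k$ satisfies

$$\beta(\kappa_1+\dots+\kappa_{k-1}+2\kappa_k)\ \ge\ 1+\beta(k-D).\tag{3.4}$$

**Proof.** Let $A_i$ be the right side of (3.2), with $A_0=\gamma$. Let $R$ be the number of indices with $\kappa_i<1/(1+\beta)$. For $i\le R$,

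$$A_i=A_{i-1}+\beta\kappa_i\ge A_{i-1}+\beta A_i.$$

Hence $R=0$ when $\beta\ge1$, and in all cases $A_R\ge\gamma(1-\beta)^{-R}$. Also $\kappa_k\ge A_k=A_R+\sum_{i>R}(1-\kappa_i)$. The left side of (3.4) is therefore at least

$$A_R-\gamma+\beta(A_R+k-R)\ \ge\ 1+\beta(k-D_R).\qquad∎$$

Here are three models to which the theory applies. In each, $\Omega$ is bounded.

### A. Exponential family

Let $y=(y_1,y_2)$ be bounded, with $1,y_1,y_2$ linearly independent under $Q$, and let $p\propto\exp(wy_1+uy_2)$. Then $\mathcal T_k$ consists of the centered polynomials in $y_2$ of degree at most $k$. So $g_k$ is the residual variance of the regression of $y_1$ on polynomials of degree $k$ in $y_2$. The limit $g_\infty=E\operatorname{Var}(y_1|y_2)$ is the information in the conditional likelihood.

For instance, under $Q$ let $y_2$ be uniform on $[0,1]$ and let $y_1=e^{y_2}\pm\epsilon$, with an independent fair sign. Then $G_k>G_\infty>0$ for every $k$, so the $G_k$ take infinitely many values. The ratio $G_1/G_\infty$ tends to infinity as $\epsilon\to0$.

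### B. Perceptron whose threshold depends on a context

Let a pattern $y_1$ be uniform on the unit ball, and let the response be $y_2=\tanh(w^\top y_1+r(x))$ plus a standard Gaussian noise. Take $Q$ to be the product of the uniform and the standard Gaussian laws. Then (A1) holds with envelopes $Ce^{C|y_2|}$, and (A2) holds because $\tanh'>0$. The function $\partial_u^jp/p$ is a polynomial of exact degree $j$ in the noise, which gives (A3).

### C. Common odds ratio

Let $y\in\{0,1\}^2$ and $p\propto\exp(wy_1y_2+u_1y_1+u_2y_2)$. Here $G_1>0$ and $G_2=0$. The rate $1/T$ of the squared error is therefore lost as soon as $k(\beta,\gamma)\ge2$.

Throughout the proofs, *negligible* means $O(T^{-N})$ for every $N$, and $\|\cdot\|_N$ is the $L^N$ norm. An $O$-bound on a function of $y$ is understood up to an envelope. A *partition of exponent* $\kappa$ is a division of the cube into $K\asymp T^\kappa$ equal dyadic cubes. We take these partitions to be nested.

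## 4 Natural Gradient Attains the Bound of Order $k$

Fix a compact set $\Theta\subset\Omega$ and a constant $B$. Let $\mathcal C_k$ be the class of $(w,r,q)$ such that

$$(w,r(x))\in\Theta\ \text{ for all }x,\qquad \|r\|_s\le B,\qquad B^{-1}\le q\le B,\qquad G_k\ge B^{-1}I.$$

No smoothness of $q$ is required.

**Theorem 3.** Assume (A1)–(A3). Let $0<\gamma<1$, and let $k\ge1$ be an integer with $k>D(\beta,\gamma)$. For large $T$ there is a learner with at most $T^\gamma$ bits, depending on the family $p$ and on $s,T,\Theta,B$, such that

$$\sup_{\mathcal C_k}\ T\,E\left|\hat w-w-\frac1T\sum_{t=1}^TG_k^{-1}\psi_k(y_t;w,r(x_t))\right|^2\longrightarrow0.\tag{4.1}$$

In particular, $T\,E[(\hat w-w)(\hat w-w)^\top]\to G_k^{-1}$ uniformly on $\mathcal C_k$.

**Proof.** The learner stores a coarse estimate of the nuisance function. It measures the resulting bias of $\psi_k$ by watching a few fine cells at a time, subtracts it, and runs the natural gradient rule. All bounds below are uniform on $\mathcal C_k$.

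*Step 1: observable coordinates.* The map $\theta\mapsto p(\cdot|\theta)$ is smooth into $L^2(Q)$. On a compact convex neighborhood of $\Theta$, the quotients $\{p(\cdot|\theta)-p(\cdot|\theta')\}/|\theta-\theta'|$ have compact closure. By (A2), this closure does not contain zero. Finitely many bounded functions therefore suffice to give each of its elements a nonzero inner product with one of them. Collect these functions in a vector $z(y)$.

Then $\theta\mapsto E_\theta z$ is an embedding. Patching local left inverses by a partition of unity gives a smooth map $F=(F_w,F_u)$ on the whole Euclidean space, with bounded derivatives and relatively compact range in $\Omega$, such that $F(E_\theta z)=\theta$ on $\Theta$. The regression function $\mu(x)=E[z(y)|x]$ has bounded $s$-Hölder norm, and $F(\mu(x))=(w,r(x))$.

For a current estimate $\tilde w$, put $\phi(y,\mu')=\psi_k(y;\tilde w,F_u(\mu'))$. Let $\phi^{(j)}$ be its $j$th derivative in $\mu'$, regarded as a multilinear form. Then

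$$E[\phi(y,\mu(x))]=G_k(w-\tilde w)+O(|w-\tilde w|^2),\tag{4.2}$$

$$E[\phi^{(j)}(y,\mu(x))\,|\,x]=O(|w-\tilde w|),\qquad1\le j\le k.\tag{4.3}$$

The first relation follows from (2.4). The second holds because, by (2.3), the same expectation is zero under $(\tilde w,r(x))$.

*Step 2: local fits.* Choose $\gamma'<\gamma$ so close to $\gamma$ that $k>D(\beta,\gamma')$ and $\gamma<\gamma'+\nu(\gamma)$. In this proof, "hidden" refers to (3.2) with $\gamma'$ in place of $\gamma$. For a small $\delta>0$, take exponents

$$\gamma-\delta=\kappa_0<\kappa_1<\dots<\kappa_L=1-\delta<\kappa_{L+1}=1$$

with gaps at most $\delta$. For small $\delta$, no sequence beginning with this $\kappa_1$ is hidden. We write $X\lesssim Y$ for $X=O(T^{C\delta}Y)$, where $C$ depends only on $\beta$ and $k$.

For $\ell\le L$, level $\ell$ is the partition of exponent $\kappa_\ell$, with $K_\ell$ cells. Put

$$n_\ell=\lceil T^{\nu(\kappa_\ell)-\delta/2}\rceil,\qquad e_\ell=T^{-\nu(\kappa_\ell)/2}.$$

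Then $n_\ell\ge T^{\delta/2}$. Up to constants, $K_\ell n_\ell$ is nondecreasing and at most $T^{1-\delta/2}$.

A *fit* $\hat\mu_\ell$ on a cell of level $\ell$ waits for $n_\ell$ fresh examples in that cell and regresses $z(y)$ on the polynomials of degree less than $s$. It stores only the sums in the normal equations. In coordinates rescaled to the cell, the expected Gram matrix has a known positive lower bound. The fit returns zero if the empirical Gram matrix fails to exceed half of this bound, which has negligible probability. Fits are therefore bounded.

Least squares reproduces polynomials, and the noise is bounded and centered given the inputs. Hence, on the cell and for every $N$,

$$\sup|E\hat\mu_\ell-\mu|=O(K_\ell^{-\beta/2}),\qquad\big\|\sup|\hat\mu_\ell-\mu|\big\|_N=O(n_\ell^{-1/2}).\tag{4.4}$$

The learner first makes one fit in every cell of level 0, in parallel, and stores the resulting function $\mu_0$. It puts $w_{\rm init}=F_w(\mu_0(0))$. It computes $\hat G$ by averaging $g_k(F(\mu_0(x_t)))$ over $\lceil\sqrt T\rceil$ new inputs.

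For $1\le\ell\le L$ put $\mu_\ell=E\hat\mu_\ell$, and put $\mu_{L+1}=\mu$. By (4.4) and a union bound, there is $\eta>0$ such that, except with negligible probability,

$$\sup|\mu_0-\mu|\lesssim e_0,\qquad \max\Big\{|w_{\rm init}-w|,\ |\hat G-G_k|,\ \max_\ell\sup|\mu_\ell-\mu|\Big\}\le T^{-\eta}.$$

We take $\eta\le\delta/4$ and condition on such an initial stage. In Steps 3 and 4, $\tilde w$ is fixed with $|\tilde w-w|\le2T^{-\eta}$.

Let $\Delta_\ell=\mu_{\ell-1}-\mu_\ell$. For $\ell\le L$, a difference of two fits gives an unbiased estimate $\hat\Delta_\ell$ on any cell of level $\ell$. When $\ell=1$, the stored $\mu_0$ replaces the first fit. We have

$$\sup|\Delta_\ell|\lesssim T^{-\beta\kappa_\ell/2}\quad(\ell\ge2),\qquad\big\|\sup|\hat\Delta_\ell|\big\|_N\lesssim e_\ell.\tag{4.5}$$

The last norm is also $O(T^{-\eta})$.

*Step 3: expansion of the bias.* Fix an integer $J\ge\max\{k+1,1/\eta\}$. We expand $\phi(y,\mu_0(x))$ successively about $\mu_1(x),\dots,\mu_{L+1}(x)$. At stage $\ell$, each active term is expanded by Taylor's formula,

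$$\phi^{(j)}(y,\mu_{\ell-1})[\Delta_{\ell_1},\dots,\Delta_{\ell_j}]=\sum_{h=0}^{J-j}\frac1{h!}\phi^{(j+h)}(y,\mu_\ell)[\Delta_{\ell_1},\dots,\Delta_{\ell_j},\underbrace{\Delta_\ell,\dots,\Delta_\ell}_{h}]+O(T^{-1}).$$

A resulting term with $j$ factors stays active if the exponents of its first $\min\{j,k\}$ factors form a hidden sequence. Otherwise it is *frozen* and is not expanded again. The term with no factors always stays active. The number of terms does not depend on $T$.

Apart from a constant coefficient, a term frozen at stage $\ell$ has the form

$$\Phi=\phi^{(j)}(y,\mu_\ell)[\Delta_{\ell_1},\dots,\Delta_{\ell_j}],$$

where, for some $i\le\min\{j,k\}$,

$$\ell_i=\dots=\ell_j=\ell,\qquad\kappa_\ell<\gamma'+\nu(\kappa_{\ell_1})+\dots+\nu(\kappa_{\ell_i}).\tag{4.6}$$

Appending the exponent 1 keeps a sequence hidden, so $\ell\le L$.

The terms active at the end are evaluated at the true $\mu$. The one with no factors is $\phi(y,\mu)$. Those with $1\le j\le k$ have expectation $O(T^{-\eta}|w-\tilde w|)$, by (4.3). Those with $j>k$ have $\ell_1\ge2$. By (4.5) and Theorem 2, applied to their first $k+1$ factors, they are

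$$\lesssim T^{-1/2-\beta\{k-D(\beta,\gamma')\}/2}.$$

Let $C(x,y)$ be the sum of the frozen terms. For small $\delta$, (4.2) now gives

$$E[\phi(y,\mu_0(x))-C(x,y)]=G_k(w-\tilde w)+o(T^{-1/2})+O(T^{-\eta}|w-\tilde w|).\tag{4.7}$$

*Step 4: measuring a frozen term.* A *trial* for $\Phi$ in a cell $c_0$ of level 0 proceeds as follows. Wait for an example in $c_0$, and let $c$ be its cell of level $\ell$. From successive fresh examples in the cells containing $c$, compute independent estimates $\hat\Delta_{\ell_1},\dots,\hat\Delta_{\ell_j}$ and independent fits $\hat\mu^1,\dots,\hat\mu^J$ of level $\ell$. Then average

$$\hat\Phi=\sum_{h=0}^J\frac1{h!}\phi^{(j+h)}(y,\mu_0)[\hat\Delta_{\ell_1},\dots,\hat\Delta_{\ell_j},\hat\mu^1-\mu_0,\dots,\hat\mu^h-\mu_0]$$

over $n_\ell$ further examples in $c$. A trial stores a bounded number of real numbers. By independence, multilinearity and Taylor's formula, its expectation is $E[\Phi|x\in c_0]+O(T^{-1})$.

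We claim that its $L^2$ norm is at most

$$O\big(T^{C\delta}e_{\ell_1}\cdots e_{\ell_i}\,e_\ell\big)+O(T^{-\eta}|w-\tilde w|).\tag{4.8}$$

Replace every $\hat\mu^h$ by $\mu$ and sum the Taylor series. By (4.4) and (4.5), this turns $\hat\Phi$ into $\phi^{(j)}(y,\mu)[\hat\Delta_{\ell_1},\dots,\hat\Delta_{\ell_j}]$, with an error bounded by the first term of (4.8).

If $j>i$, the first $i+1$ factors of this expression give the same bound, and the other factors are bounded. If $j=i$, then $j\le k$ and (4.3) applies. Given the fits, the average then has mean $O(|w-\tilde w|)$ and standard deviation $O(n_\ell^{-1/2})$, each multiplied by $\prod_h\sup|\hat\Delta_{\ell_h}|$. This proves (4.8).

In all cells $c_0$ in parallel, the learner averages $\lfloor T^{1-\delta/4}/(K_\ell n_\ell)\rfloor$ successive trials. The mean waiting times in a trial add up to $O(K_\ell n_\ell)$. Except with negligible probability, no geometric waiting time exceeds $(\log T)^2$ times its mean. An allotment of $\lceil T^{1-\delta/8}\rceil$ examples is therefore enough, as it is for the initial stage. Up to a negligible error, we may analyze the trials on an infinite stream. They are then independent, also across different cells $c_0$.

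Weight the cell averages by $P(x\in c_0)=O(1/K_0)$. By (4.6), the first term of (4.8) contributes to the variance of the weighted sum an amount

$$\lesssim\ \frac{(e_{\ell_1}\cdots e_{\ell_i}e_\ell)^2K_\ell n_\ell}{K_0T}\ \lesssim\ T^{-1-(\gamma-\gamma')}.$$

This is $o(1/T)$ for small $\delta$.

Do this for every frozen term. Let $\hat C(x)$ be the sum, with the coefficients of Step 3, of the averages stored for the cell of level 0 containing $x$. Define the corrected score

$$\psi^*(x,y)=\phi(y,\mu_0(x))-\hat C(x).$$

For a fresh example, (4.7) and the variance bound give

$$\big\|E[\psi^*|\hat C]-G_k(w-\tilde w)\big\|_2=o(T^{-1/2})+O(T^{-\eta}|w-\tilde w|).\tag{4.9}$$

Every trial contains a factor $\hat\Delta$, so we also have

$$\|\psi^*-\psi_k(y;w,r(x))\|_2=O(T^{-\eta}).\tag{4.10}$$

*Step 5: the learning rule.* On $T'$ fresh examples, starting from $\tilde w$, run

$$w_t=w_{t-1}+\frac1t\,\hat G^{-1}\big\{\psi^*(x_t,y_t)-\hat G(w_{t-1}-\tilde w)\big\}.\tag{4.11}$$

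This is the natural gradient rule in the metric $\hat G$, with the corrected score linearized at $\tilde w$. Its solution is $w_{T'}=\tilde w+\hat G^{-1}\sum_t\psi^*(x_t,y_t)/T'$. By (4.9) and (4.10),

$$\Big\|w_{T'}-w-\frac1{T'}\sum_tG_k^{-1}\psi_k(y_t;w,r(x_t))\Big\|_2=o(T'^{-1/2})+O(T^{-\eta}|w-\tilde w|).\tag{4.12}$$

Begin with $\tilde w=w_{\rm init}$, and perform Step 4 and (4.11) $\lceil1/\eta\rceil$ times with $T'=\lfloor T/\log T\rfloor$. After each round, take as the new $\tilde w$ the projection of $w_{T'}$ on the ball of radius $T^{-\eta}$ about $w_{\rm init}$. This ball contains $w$. Iterating (4.12) gives $\|\tilde w-w\|_2=O((\log T/T)^{1/2})$. A final round uses the remaining $T-o(T)$ examples, and (4.12) then gives (4.1).

The learner stops and outputs a fixed point if an allotment runs out, if $\hat G\ge I/(2B)$ fails, or if a stored number exceeds a large fixed power of $T$. These events have negligible probability. The output is polynomially bounded, so all the exceptional events have a negligible effect on (4.1).

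Finally, the learner stores $O(K_0)$ numbers. Outside the exceptional events, its computations are sums and a bounded number of nested Lipschitz operations with polynomial constants. Rounding to $O(\log T)$ bits therefore changes the output by $O(1/T)$. The memory is $O(T^{\gamma-\delta}\log T)\le T^\gamma$ bits. ∎

## 5 Correlations Seen through a Limited Memory

The lower bound rests on an inequality for the following situation. A signal in one example is multiplied by a hidden coefficient, and this coefficient can be learned only from other examples in the same cell.

Let $\omega_1,\dots,\omega_K$ be independent hidden variables, one for each of $K$ cells. Given them, let $(c_t,o_t,\xi_t)$, $t=1,2,\dots$, be independent and identically distributed, with the following properties.

- The law of the cell $c_t$ does not depend on $\omega$, and $P(c_t=c)=O(1/K)$.
- Given $c_t=c$, the law of the observation $o_t$ depends on $\omega$ only through $\omega_c$.
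- The noise $\xi_t$ has a fixed law $Q'$ and is independent of everything else.

Write $V_t=(c_t,o_t)$ and $V_J=(V_t)_{t\in J}$. Let $\chi_t(\xi)=\chi(\omega_{c_t},V_t,\xi)$ satisfy

$$\int\chi_t\,dQ'=0,\qquad E[\chi_t(\cdot)\,|\,V_t]=0.\tag{5.1}$$

**Theorem 4.** Let $S\ge1$, and let $K$, $\lambda$, $1/\lambda$ and $\sup|\chi|$ be bounded by fixed powers of $T$. Suppose that for every $N$ there is a constant $C_N$ such that

$$E\,\big\|E[\chi_t(\cdot)|V_J]\big\|_\infty^N\le C_N\lambda^N\qquad\text{whenever }t\in J,\ |J|\le8T.\tag{5.2}$$

Let $f$ be a function of the final state of a deterministic $S$-bit learner that reads $T$ triples. Then

$$\Big(E\Big[f\sum_{t=1}^T\chi_t(\xi_t)\Big]\Big)^2\le T^{o(1)}\,\lambda^2\,\frac{TS}{K}\,E[f^2].\tag{5.3}$$

The $o(1)$ depends only on the constants in the assumptions.

**Proof.** *Step 1: Poisson times.* Let the triples arrive at the points of an independent Poisson process of rate one on $[0,T_*)$. Here $T_*$ is a power of two with $2T\le T_*<4T$. Add a counter to the state, and let the learner ignore all arrivals after the $T$th. Every state now has entropy at most $S'=S+\log(T+1)$.

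Let $Z$ be the sum of $\chi_t(\xi_t)$ over all arrivals, and let $M$ be the final state. The event that there are at least $T$ arrivals is determined by $M$, is independent of the triples, and has probability tending to one. Terms after the $T$th are centered given the past. By the Cauchy–Schwarz inequality, it suffices to prove

$$\|E[Z|M]\|_2^2\le T^{o(1)}\lambda^2TS'/K.\tag{5.4}$$

For a time interval $I$, let $V_I$ record the times, cells and observations in $I$, and put $V=V_{[0,T_*)}$. For an arrival $t$ in $I$, put $\chi_t^I=E[\chi_t|V_I]$. The posterior of $\omega$ is a product over cells, so $\chi^I_t$ depends only on the arrivals in the cell $c_t$.

Fix $\delta>0$ and put $\Lambda=T^\delta\lambda$. By (5.2), except with negligible probability, $\|\chi_t^I\|_\infty\le\Lambda/4$ for all dyadic $I$ of length at least one and all $t$ in $I$.

*Step 2: dyadic decomposition.* Since $M$ is a function of $V$ and the noise, we may replace $\chi_t$ by $\chi_t^{[0,T_*)}$ in (5.4). We telescope this function along the dyadic intervals containing $t$, starting from length one.

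For a unit interval, (5.1) gives $\chi_t^I=0$ unless another arrival in $I$ has the same cell. The expected number of such $t$ is $O(T/K)$, and the terms $\chi_t^I(\xi_t)$ are orthogonal given $V$. Their sum has second moment $O(\Lambda^2T/K)$.

There remain $O(\log T)$ sums, one for each dyadic length. Fix a length. For an interval $I$ of that length, with sibling $I'$, put

$$\Delta_t=\chi_t^{I\cup I'}-\chi_t^I,\qquad X_c=\sum_{t\text{ in }I,\ c_t=c}\Delta_t(\xi_t),\qquad Z_I=\sum_cX_c.$$

The sum to be bounded is $\sum_IZ_I$. We regard $X_c$ and $Z_I$ as elements, determined by $V$, of the Hilbert space of functions of the noise $\xi_I$ in $I$.

Let $M^-$ and $M^+$ be the states at the two ends of $I$. Given $V_I$ and $M^-$, the state $M^+$ is a function of $\xi_I$. Let $\Pi$ be conditional expectation given this function. It is an orthogonal projection that depends only on $(V_I,M^-)$.

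Given $V$, fixing the states at all endpoints imposes a separate condition on each $\xi_I$. The conditional expectation of $Z_I$ is then $(\Pi Z_I)(\xi_I)$. In time order, these are martingale differences. Therefore

$$\Big\|E\Big[\sum_IZ_I\Big|M\Big]\Big\|_2^2\le\sum_IE\|\Pi Z_I\|^2.\tag{5.5}$$

Let $\rho=\min\{1,C|I|/K\}$ bound the probability that a given cell is visited in an interval of this length. Given $V_I$, the $X_c$ are independent and centered. Moreover, $X_c=0$ unless $c$ is visited in both $I$ and $I'$.

We make two reductions, each with a negligible effect on (5.5). First, discard the values of $V_I$ for which some cell has more than $\bar n=T^\delta(1+|I|/K)$ arrivals. Second, replace $X_c$ by zero when one of its $\Delta_t$ exceeds $\Lambda/2$ in supremum norm. Then subtract its conditional mean given $V_I$ and the indicator that $c$ is visited in $I'$. The original $X_c$ has zero mean under this conditioning, so the change is negligible in $L^2$. The properties just listed persist, the $\Delta_t$ remain centered under $Q'$, and now $\|\Delta_t\|_\infty\le\Lambda$.

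*Step 3: an exponential moment.* Fix $V_I$ and a possible incoming state, and hence $\Pi$. Let $X=(X_c)$ have its law given $V_I$ alone.

Let $s_t$ be the mutual information between $\xi_t$ and the outgoing state. The $\xi_t$ are independent, so $\sum_ts_t\le S'$. Pinsker's inequality gives $\|\Pi\Delta_t\|^2\le2\Lambda^2s_t$. Put

$$\Sigma=\bar n\Lambda^2,\qquad b_c=\min\Big\{1,\ 2\sum_{t:\,c_t=c}s_t\Big\}.$$

The $X_c$ are orthogonal, and

$$\|X_c\|^2\le\Sigma,\qquad\|\Pi X_c\|^2\le\Sigma\,b_c,\qquad\sum_cb_c\le2S'.$$

The Gram matrix $\Gamma$ of the vectors $\Pi X_c/\sqrt\Sigma$ therefore has eigenvalues in $[0,1]$, and its trace is at most $\sum_cb_c1\{X_c\ne0\}$.

Let $\epsilon$ be a vector of independent fair signs and $g$ a standard Gaussian vector. Linearizing the square by a Gaussian integral and using $\cosh x\le e^{x^2/2}$, we get

$$E_\epsilon\, e^{\epsilon^\top\Gamma\epsilon/4}\le E_g\,e^{g^\top\Gamma g/4}=\det(1-\Gamma/2)^{-1/2}\le e^{\operatorname{tr}\Gamma/2}.$$

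Symmetrization bounds the mean of a convex function of $\sum X_c$ by its mean at $2\sum\epsilon_cX_c$. It follows that

$$E\exp\frac{\|\Pi Z_I\|^2}{16\Sigma}\le\prod_c\{1+\rho(e^{b_c/2}-1)\}\le e^{2\rho S'}.$$

The actual incoming state depends on $X$. The variational inequality for relative entropy accounts for this dependence and gives

$$E\|\Pi Z_I\|^2\le16\Sigma\,\{\mathsf I(X;M^-|V_I)+2\rho S'\},\tag{5.6}$$

where $\mathsf I$ denotes mutual information.

*Step 4: the information in the incoming state.* Let $U_c$ consist of $\omega_c$ and the part of $V_{I'}$ in cell $c$. The $U_c$ are independent. Let $W$ record the times and cells of the arrivals in $I$, and let $\mathcal H$ be the set of these cells.

Whether $I'$ precedes or follows $I$, the variable $W$ is independent of $(U,M^-)$. Also, $X$ is a function of $(V_I,U_{\mathcal H})$, and $V_I$ is independent of $M^-$ given $(W,U_{\mathcal H})$. Hence

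$$\mathsf I(X;M^-|V_I)\le\mathsf I(U_{\mathcal H},V_I;M^-|W)=\mathsf I(U_{\mathcal H};M^-|W).$$

For a fixed set $\mathcal H$, the chain rule and the independence of the $U_c$ give the Shearer-type bound

$$\mathsf I(U_{\mathcal H};M^-)\le\sum_{c\in\mathcal H}\mathsf I(U_c;M^-|U_1,\dots,U_{c-1}).$$

Each cell belongs to $\mathcal H$ with probability at most $\rho$. Averaging gives

$$\mathsf I(X;M^-|V_I)\le\rho\,\mathsf I(U;M^-)\le\rho S'.$$

Since $\bar n\rho=O(T^\delta|I|/K)$, the right side of (5.6) is $O(T^{3\delta}\lambda^2S'|I|/K)$. Sum over $I$ in (5.5), and use the triangle inequality over the dyadic lengths. As $\delta$ is arbitrary, (5.4) follows. ∎

## 6 No Learner with the Same Memory Does Better

**Theorem 5.** Assume (A1). Let $0<\gamma<1$ and $k=k(\beta,\gamma)$. Fix $q$, which may be known to the learner, and a point $(w_0,r_0)$ of the model with $\|r_0\|_s<\infty$. Let $G_k$ be the metric at this point, and let $\mathcal N$ be any neighborhood of it in the norm $|w|+\|r\|_s$. For every vector $a$ and every sequence of learners with at most $T^\gamma$ bits,

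$$\lim_{H\to\infty}\ \liminf_{T\to\infty}\ \sup_{(w,r)\in\mathcal N}E\min\big\{H,\ T\,[a^\top(\hat w-w)]^2\big\}\ \ge\ a^\top G_k^{-1}a.\tag{6.1}$$

**Proof.** We move $w$ along a line and, at the same time, change a prior on $r$. After averaging over the prior, the change cancels the projection of the score on $\mathcal T_k$. Theorem 4 will show that the learner sees only this average. Since we bound a Bayes risk, we may fix the random seed.

Fix a vector $v$ and $\eta>0$. There are smooth functions $h_\alpha(x)$, $1\le|\alpha|\le k$, such that, with $p$ evaluated at $(w_0,r_0(x))$,

$$\iint\frac{\big(v^\top\nabla_wp-\sum_\alpha h_\alpha\partial_\alpha p\big)^2}{p}\,dQ\,q\,dx\le v^\top G_kv+\eta.\tag{6.2}$$

Indeed, take measurable coefficients of the projection, set them all to zero where one of them is large, and approximate them in $L^2$ by smooth functions.

*Step 1: the scales.* If $k=1$, omit this step and all the variables $\sigma$ below. Let $k\ge2$, so that $\beta<1$ and $D>k-1$. Let $R$ be the number of positive terms in the sum (1.1). Then $D=D_R>R$, so $n=k-1-R\ge0$.

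Choose $\gamma'>\gamma$ so close to $\gamma$ that $D_R(\gamma')>k-1$ and $\gamma'(1-\beta)^{-R}<1$. Put

$$\kappa_\ell=\gamma'(1-\beta)^{-\ell}\quad(0\le\ell\le R),\qquad\kappa_{R+1}=\frac{\kappa_R+n}{n+1}.$$

Then $\kappa_R\le\kappa_{R+1}<1$, and direct calculation gives

$$\kappa_\ell=\gamma'+\beta(\kappa_1+\dots+\kappa_\ell),\qquad\ell\le R,\tag{6.3}$$

$$\kappa_{R+1}=\gamma'+\beta(\kappa_1+\dots+\kappa_R)+n(1-\kappa_{R+1}),\tag{6.4}$$

$$\beta\{\kappa_1+\dots+\kappa_R+(n+1)\kappa_{R+1}\}=1-\beta\{D_R(\gamma')-k+1\}<1.\tag{6.5}$$

For $1\le\ell\le R+1$, level $\ell$ is now the partition of exponent $\kappa_\ell$, with $K_\ell$ cells. Its amplitude is $\varepsilon_\ell=K_\ell^{-\beta/2}/\log T$.

Fix a smooth function with values in $[0,1]$ and compact support in the open unit cube, equal to one outside a set of small volume. Let $\zeta_\ell(x)$ consist of a rescaled copy of it in each cell of level $\ell$.

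*Step 2: the prior.* Consider a word $\alpha$ of length $j$, $2\le j\le k$. Assign level $\min\{i,R+1\}$ to each position $i<j$, and level $R+1$ to position $j$. Let $\varepsilon_{\alpha i}$ and $\zeta_{\alpha i}$ be the amplitude and the bump function of the level of position $i$. Put $\varepsilon_\alpha=\prod_i\varepsilon_{\alpha i}$. By (6.5), $\sqrt T\varepsilon_\alpha\to\infty$.

For each $(\alpha,i)$ and each cell of its level, introduce a variable in $[-1,1]$. Let $\sigma_{\alpha i}(x)$ be the variable of the cell containing $x$. For a constant $A$ and $|\tau|\le A/\sqrt T$, put

$$w_\tau=w_0+\tau v,\qquad r_{\tau,\sigma}=r_0-\tau\sum_{|\alpha|=1}h_\alpha\mathbf e_{\alpha_1}+\sum_{|\alpha|\ge2}\sum_{i=1}^{|\alpha|}\varepsilon_{\alpha i}\zeta_{\alpha i}\sigma_{\alpha i}\mathbf e_{\alpha_i},\tag{6.6}$$

where the $\mathbf e$'s are coordinate vectors. We have $\|r_{\tau,\sigma}-r_0\|_s=O(1/\log T)$, so all these parameters lie in $\mathcal N$ for large $T$.

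Relative to independent uniform variables, give $\sigma$ the density

$$\prod_{\alpha,c}\pi_{\alpha c},\qquad\pi_{\alpha c}=1-\frac{\tau\,3^{|\alpha|}h_\alpha(x_c)}{\varepsilon_\alpha}\prod_{i=1}^{|\alpha|}\sigma_{\alpha i}(x_c).\tag{6.7}$$

Here $c$ runs over the cells of level $R+1$, and $x_c$ is the center of $c$. Each factor tends uniformly to one. It integrates to one over its last variable, which occurs in no other factor. So (6.7) is a probability density.

Given the variables of levels below $\ell$, group the remaining variables by the cell of level $\ell$ in which they lie. These groups are independent.

*Step 3: the derivative in $\tau$.* For a uniform variable on $[-1,1]$, integration by parts gives

$$E[\sigma\varphi(\sigma)]=E[b(\sigma)\varphi'(\sigma)],\qquad b(\sigma)=\frac{1-\sigma^2}2,\qquad E\,b=\frac13.\tag{6.8}$$

Let $f$ be a function of $M_T$, and let $E_\tau$ average over $\sigma$ and the examples. Differentiate $E_\tau f$. In the term coming from $\pi_{\alpha c}$, apply (6.8) to the last variable of that factor. The result is

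$$\frac d{d\tau}E_\tau f=E_\tau\Big[f\sum_{t=1}^T\frac{\Psi(x_t,y_t)}{p(y_t|w_\tau,r_{\tau,\sigma}(x_t))}\Big],\tag{6.9}$$

where

$$\Psi=v^\top\nabla_wp-\sum_{|\alpha|=1}h_\alpha\partial_\alpha p-\sum_{|\alpha|\ge2}\Psi^\alpha,\qquad\Psi^\alpha=\frac{3^jh_\alpha(x_c)}{\varepsilon_\alpha\pi_{\alpha c}}\,\sigma_{\alpha1}\cdots\sigma_{\alpha,j-1}\,b(\sigma_{\alpha j})\frac{\partial p}{\partial\sigma_{\alpha j}}.$$

Here $j=|\alpha|$, the cell $c$ contains $x$, and $p$ is evaluated at $(w_\tau,r_{\tau,\sigma}(x))$. On $p$, the derivative $\partial/\partial\sigma_{\alpha i}$ acts as $\varepsilon_{\alpha i}\zeta_{\alpha i}\partial_{\alpha_i}$.

For fixed $(x,y)$, let $\Psi_\ell$ be the conditional expectation of $\Psi$ given the variables of levels at most $\ell$. Thus $\Psi_0$ is not random and $\Psi_{R+1}=\Psi$. Every $\Psi_\ell$ has zero integral under $Q$.

Let $\ell\le R$. In the conditional expectation of $\Psi^\alpha$, the denominator $\pi_{\alpha c}$ cancels the same factor of the prior, and the factors of other cells integrate to one. We can therefore apply (6.8) to each $\sigma_{\alpha i}$ with $\ell<i<j$. Each application cancels one amplitude in $\varepsilon_\alpha$. Hence

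$$\Psi_\ell=O\big((\varepsilon_1\cdots\varepsilon_\ell)^{-1}\big),\qquad\ell\le R.\tag{6.10}$$

For $\ell=0$, all the amplitudes cancel, and $(E\,b)^j$ cancels $3^j$. This gives

$$E_\tau\Psi^\alpha=h_\alpha(x)\prod_i\zeta_{\alpha i}(x)\ \partial_\alpha p(y|w_0,r_0(x))+o(1).$$

Given $\sigma$, the variables $\Psi_0/p$ for different examples are independent and centered. Choose the set where the bump differs from one small enough. By (6.2), for large $T$,

$$E_\tau\Big(\sum_t\Psi_0/p\Big)^2\le T(v^\top G_kv+2\eta).\tag{6.11}$$

*Step 4: the other levels are invisible.* We show that each $\Phi=\Psi_\ell-\Psi_{\ell-1}$, $1\le\ell\le R+1$, contributes $o(\sqrt T)\|f\|_2$ to (6.9), uniformly in $\tau$ and in the learner.

Condition on the variables of levels below $\ell$. For a cell $c$ of level $\ell$, let $\omega_c$ be the group of remaining variables in it. Fix $0<\delta<(\gamma'-\gamma)/4$. Take a common envelope of $p$, $1/p$ and the derivatives of $p$ up to order $k$. Let $Y$ be the set where it is at most $T^\delta$, and let $Q'$ be $Q$ conditioned on $Y$. The complement of $Y$ has negligible measure.

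Generate each example as follows. With probability $T^{-\delta}Q(Y)/2$, independently of $\sigma$ and $x_t$, declare it *blank* and put $y_t=\xi_t$, where $\xi_t$ has law $Q'$. Otherwise, draw $y_t$ from the density $p'$ proportional to $p-T^{-\delta}1_Y/2$. This last function is at least $p/2$. Let $o_t$ consist of $x_t$, the indicator of a blank, and the value $y_t$ if the example is not blank. Put

$$\chi_t(y)=2T^\delta\,1\{t\text{ is blank}\}\Big(\Phi(x_t,y)-\int\Phi(x_t,\cdot)\,dQ'\Big),\qquad y\in Y.$$

Both conditions (5.1) hold, because a blank observation is independent of $\sigma$.

The contribution of $\Phi$ to (6.9) is $E[f\sum_t\chi_t(\xi_t)]$ plus the contribution of the remainder

$$\Phi1_{Y^c}-\frac{1_Y}{Q(Y)}\int_{Y^c}\Phi\,dQ.$$

This remainder, divided by $p$, has negligible $L^2$ norm by (A1). It remains to verify (5.2).

For $\ell\le R$, (6.10) gives (5.2) with $\lambda=T^{2\delta}(\varepsilon_1\cdots\varepsilon_\ell)^{-1}$.

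For $\ell=R+1$, we claim that (5.2) holds with

$$\lambda=T^{2\delta}(\varepsilon_1\cdots\varepsilon_R)^{-1}(T/K_{R+1})^{n/2}.\tag{6.12}$$

By (6.10), only the terms $\Psi^\alpha$ need attention. Given $V_J$, the posterior density of $\omega_c$ is proportional to $\mathcal L\prod_\alpha\pi_{\alpha c}$. Here $\mathcal L$ is the product of $p'$ over the non-blank examples of $J$ in $c$. The factor $\pi_{\alpha c}$ again cancels.

Apply (6.8) to the variables $\sigma_{\alpha i}$ with $R<i<j$. They form a set $P$ of at most $n$ variables. We find that $E[\Psi^\alpha|V_J]$ is the posterior expectation of a bounded factor times

$$\frac1{\varepsilon_\alpha\mathcal L}\ \partial_P\Big(\mathcal L\,\frac{\partial p}{\partial\sigma_{\alpha j}}\Big),\tag{6.13}$$

where $\partial_P$ differentiates once in each variable of $P$.

Let $P'\subset P$. The ratio $\partial_{P'}\mathcal L/\mathcal L$ is a sum over the partitions of $P'$ into blocks $P_1,\dots,P_h$. Each partition contributes the sum, over distinct examples $t_1,\dots,t_h$, of

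$$\prod_{i=1}^h(\partial_{P_i}p'/p')(x_{t_i},y_{t_i}).$$

Given $\sigma$, the inputs and the blanks, factors from distinct examples are independent and centered. Their $L^N$ norms are $O(\varepsilon_{R+1}^{|P_i|})$.

Burkholder's inequality gives $\|\sum d_t\|_N^2\le C_N\sum\|d_t\|_N^2$ for martingale differences and $N\ge2$. Order the indices and apply it $h$ times. The number of examples of $J$ in $c$ has all its $L^N$ norms $O(T/K_{R+1})$. We obtain

$$\|\partial_{P'}\mathcal L/\mathcal L\|_N=O\big(\varepsilon_{R+1}^{|P'|}(T/K_{R+1})^{|P'|/2}\big).$$

In (6.13), every derivative that falls on $p$ also gives a factor $\varepsilon_{R+1}$. So all the amplitudes of level $R+1$ cancel. Taking the supremum over $y\in Y$ and using Jensen's inequality proves (6.12).

In both cases, (6.3) and (6.4) give

$$\lambda^2T^\gamma/K_\ell=T^{4\delta+\gamma-\gamma'+o(1)},$$

which is a negative power of $T$. Apply Theorem 4, and average over the variables on which we conditioned. This proves the assertion of Step 4.

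*Step 5: the risk.* Apply (6.9), (6.11) and Step 4 to $f$ minus a constant. For large $T$,

$$\Big(\frac d{d\tau}E_\tau f\Big)^2\le T(v^\top G_kv+3\eta)\operatorname{Var}_\tau f.\tag{6.14}$$

We finish with the van Trees argument (Gill and Levit, 1995). Let $f$ be $a^\top(\hat w-w_0)$, clipped to the range of $\tau a^\top v$. Let $\varrho(\tau)$ be the squared cosine density on $|\tau|\le A/\sqrt T$, whose Fisher information is $\pi^2T/A^2$. Integration by parts gives

$$a^\top v=\int\Big(\frac d{d\tau}E_\tau f\Big)\varrho\,d\tau+\int(E_\tau f-\tau a^\top v)\,\varrho'\,d\tau.$$

By (6.14) and the Cauchy–Schwarz inequality,

$$T\int E_\tau(f-\tau a^\top v)^2\varrho\,d\tau\ \ge\ \frac{(a^\top v)^2}{v^\top G_kv+3\eta+\pi^2/A^2}.$$

Because of the clipping, the left side is at most the supremum in (6.1) whenever $H\ge4A^2(a^\top v)^2$. Let $A\to\infty$ and $\eta\to0$, and take the supremum over $v$. ∎

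Suppose now that (A1)–(A3) hold, that $G_k$ is nonsingular, and that $D$ is not a positive integer. Then Theorems 3 and 5 apply with the same $k$, and $G_k$ is continuous in $(w,r)$. The infimum over learners of the left side of (6.1) therefore tends to $a^\top G_k^{-1}a$ as $\mathcal N$ shrinks.

## 7 Small Memory and Estimating Functions

For $\beta<1$, formula (1.1) gives

$$k(\beta,\gamma)=\frac{\log(1/\gamma)}{\log\{1/(1-\beta)\}}+O(1)\qquad(\gamma\to0).\tag{7.1}$$

For $\beta\ge1$, we have $D<1$ for every $\gamma>0$. This leads to a dichotomy for learners with $T^{o(1)}$ bits. These include every rule that stores a fixed number of weights to a precision polynomial in $1/T$.

**Theorem 6.** Assume (A1)–(A3).

(i) If $s\ge d/2$, there are learners with $T^{o(1)}$ bits that satisfy (4.1) with $k=1$. They attain the semiparametric efficiency bound uniformly on $\mathcal C_1$.

(ii) If $s<d/2$, every sequence of learners with $T^{o(1)}$ bits satisfies (6.1) with $G_\infty$ in place of $G_k$. There are learners with $T^{o(1)}$ bits for which, uniformly on $\mathcal C_\infty$,

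$$T\,E[a^\top(\hat w-w)]^2\le a^\top G_\infty^{-1}a+o(1).$$

For an analytic family, this limit is the estimating function bound.

**Proof.** A memory of $T^{o(1)}$ bits is eventually smaller than $T^\gamma$ for every $\gamma>0$. When $s<d/2$, Theorem 5 and (7.1) therefore give (6.1) for arbitrarily large $k$. Interchanging the suprema over $k$ and $v$ shows that $a^\top G_k^{-1}a$ increases to $a^\top G_\infty^{-1}a$.

For the upper bounds, apply Theorem 3 with $\gamma=1/j$, $j\ge2$. Take $k=1$ in case (i), and any integer $k>D(\beta,1/j)$ in case (ii). Let $j$ increase with $T$ so slowly that the left side of (4.1) is at most $1/j$. In case (ii), use $G_k\ge G_\infty$ and $\mathcal C_\infty\subset\mathcal C_k$. ∎

When $d/4<s<d/2$, Theorem 3 with $\gamma$ near one shows that batch estimation attains $G_1^{-1}$. The exact price of a small memory is then the ratio of $a^\top G_\infty^{-1}a$ to $a^\top G_1^{-1}a$. It is one when the efficient score is already an estimating function. It is finite but can be arbitrarily large in example A, and it is infinite in example C.

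**Remark:** Several cases are not covered. When $D$ is a positive integer, we only place the optimal covariance between $G_D^{-1}$ and $G_{D+1}^{-1}$. When $G_k$ is singular, the rate $1/T$ is lost for every $a$ outside its range, and we do not determine the slower rate. We do not treat unknown $s$ or several passes. The blind separation model of Amari (1998) is not of the form (2.1), because its unknown function is a source density.

## Conclusions

For smooth identifiable models with a Hölder nuisance function of the input, the memory of a one-pass learner selects one metric from the sequence $G_1\ge G_2\ge\cdots$. Its inverse bounds the local asymptotic minimax risk. Under the rank and nonsingularity conditions stated, and away from the jumps of the order, a corrected natural gradient rule in that metric attains the bound. With a memory smaller than every power of $T$, on-line learning is as efficient as batch learning when $s\ge d/2$. When $s<d/2$, its limit is $G_\infty^{-1}$, which in analytic families is the accuracy of the best estimating function.
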